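# THE NUMBER OF HARMONICS NEEDED TO APPROXIMATE AN OPTIMAL ALMOST-PERIODIC SLIDING REGIME

Claude

*Autonomous unpublished manuscript*

Ivanov [1, Theorem 4.1] showed that, in the presence of exponential dichotomy, the value of a convexified almost-periodic (a.p.) optimal control problem is approached by ordinary controls with a prescribed frequency module. The exact exponent of this convergence, in terms of the number $N$ of harmonics in the control, is found here for problems with Lipschitz data and a convex control set whose solution is a smooth, non-degenerate, quasi-periodic sliding regime. Every control with $N$ harmonics loses at least $c/N$, whatever its frequencies. Under exponential dichotomy a loss of $N^{-1+o(1)}$ is attainable, whatever the number $d$ of basic frequencies of the regime. By contrast, the first $N$ combinations of the basic frequencies give a loss of at least $cN^{-2/(3d)}$.

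**1.** Let $U\subset R^m$ be a convex compact set and $V\subset R^n$ a bounded open set. We write $B(R)$ for the Bohr a.p. functions (scalar, vector or matrix). For a compact set $X$, we write $B(R\times X)$ for the continuous functions that are Bohr a.p. in $t$ uniformly on $X$ [2]. The mean value of $g$ is $M\{g\}$, and

$$\|g\|\doteq (M\{|g|^2\})^{1/2},\qquad \|g\|_\infty\doteq\sup|g|,\qquad g_\tau(t)\doteq g(t+\tau)$$

The additive group generated by $\Delta\subseteq R$ is denoted by $\mathrm{Mod}(\Delta)$. The case $\Delta=R$ is allowed. Further, $T^d\doteq R^d/Z^d$, $e(y)\doteq\exp(2\pi \mathrm{i}y)$, and $\hat g(k)$ are the Fourier coefficients of a function on $T^d$. For $k\in Z^d$ we put $|k|\doteq\max_a|k_a|$.

Two assumptions are made throughout about $f:R\times V\times U\to R^n$ and $f_0:R\times V\times U\to R$.

1. As in [1], these functions and their derivatives in $x$ belong to $B(R\times X\times U)$ for each compact $X\subset V$.
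2. The functions $f$ and $f_0$ are Lipschitz in $(x,u)$, uniformly in $t$.

An *ordinary process* consists of a Stepanov a.p. control $u:R\to U$ with Fourier exponents in $\mathrm{Mod}(\Delta)$ and a solution $x\in B(R)$ of $\dot x=f(t,x,u(t))$ that stays in a compact subset of $V$. Its cost is

$$J_0(x,u)\doteq M\{f_0(t,x(t),u(t))\}$$

In the *convexified problem* the control is a family of probability measures $\mu(t)$ on $U$. For each $g\in C(U)$, the function $\langle\mu(t),g\rangle\doteq\int g\,d\mu(t)$ must be Stepanov a.p. with exponents in $\mathrm{Mod}(\Delta)$. With the same requirements on $x$, the problem is

$$M\{\langle\mu(t),f_0(t,x(t),u)\rangle\}\to\inf,\qquad \dot x=\langle\mu(t),f(t,x,u)\rangle \tag{1.1}$$

We fix a solution $[x^\circ,\mu^\circ]$ of (1.1), denote its cost by $J^\circ$, and abbreviate $g(t,x^\circ(t),u)$ to $g^\circ(t,u)$. The variational system is

$$\dot y=A(t)y,\qquad A(t)\doteq\langle\mu^\circ(t),f_x^\circ(t,u)\rangle \tag{1.2}$$

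If (1.2) is exponentially dichotomous, its Green's function $G(t,t')$ decays exponentially in $|t-t'|$. For $b\in B(R)$, the function $(Gb)(t)\doteq\int G(t,t')b(t')\,dt'$ then belongs to $B(R)$ and solves $\dot y=Ay+b$ [2, 3].

**2.** We say that a control *has at most $N$ harmonics* if

$$u(t)=a_0+\sum_{j=1}^N(a_j\cos\nu_jt+b_j\sin\nu_jt),\qquad a_j,b_j\in R^m,\quad \nu_j\in \mathrm{Mod}(\Delta) \tag{2.1}$$

Let $E_N$ be the infimum of the loss $J_0(x,u)-J^\circ$ over the ordinary processes with such controls. Both the amplitudes and the frequencies are free.

*Definition 2.1.* The solution $[x^\circ,\mu^\circ]$ is a *smooth sliding regime* if

$$\mu^\circ(t)=\sum_{i=1}^r\lambda_i(\omega t)\,\delta_{v_i(\omega t)}$$

where $v_i\in C^\infty(T^d,U)$ and the weights $\lambda_i\in C^\infty(T^d)$ are strictly positive with sum 1. Here $d\geqslant1$, the numbers $\omega_1,\dots,\omega_d$ are rationally independent, and $2\pi\omega_a\in\mathrm{Mod}(\Delta)$.

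*Definition 2.2.* Such a regime is *non-degenerate* if the following conditions hold.

(a) The points $v_1(\theta),\dots,v_r(\theta)$ are distinct for every $\theta\in T^d$.

(b) For at least one $t$, the velocity $\dot x^\circ(t)$ differs from all the vectors $f^\circ(t,v_i(\omega t))$.

(c) For some $\kappa>0$, every ordinary process satisfies

$$J_0(x,u)-J^\circ\geqslant\kappa(\|x-x^\circ\|^2+\|\rho\|^2),\qquad \rho(t)\doteq\min_i|u(t)-v_i(\omega t)|$$

Condition (b) says that sliding really takes place. The quadratic growth condition (c) can always be secured by adding to $f_0$ an arbitrarily small positive multiple of $|x-x^\circ(t)|^2+\min_i|u-v_i(\omega t)|^2$.

**Theorem 2.1.** Let $[x^\circ,\mu^\circ]$ be a non-degenerate smooth sliding regime. Then there is a $c>0$ such that

$$E_N\geqslant c/N,\qquad N=1,2,\dots \tag{2.2}$$

Moreover, if all the frequencies in (2.1) satisfy $|\nu_j|\leqslant\Omega$, where $\Omega\geqslant1$, then for any number of harmonics

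$$J_0(x,u)-J^\circ\geqslant c\,\Omega^{-2/3} \tag{2.3}$$

**Theorem 2.2.** Let $[x^\circ,\mu^\circ]$ be a smooth sliding regime and let system (1.2) be exponentially dichotomous. Then the following estimates hold as $N\to\infty$.

1. $E_N\leqslant N^{-1+o(1)}$.
2. If the $\lambda_i$ and $v_i$ are real-analytic, then $E_N\leqslant N^{-1}\exp(C\sqrt{\ln N\,\ln\ln N})$.
3. If the $\lambda_i$ are constant and the $v_i$ are trigonometric polynomials, then $E_N\leqslant C/N$.

**Corollary 2.1.** For a non-degenerate smooth sliding regime with exponentially dichotomous system (1.2),

$$\lim_{N\to\infty}\frac{\ln E_N}{\ln N}=-1$$

The exponent depends neither on the dimensions $n,m,d$ nor on $\Delta$. The usual Fourier truncation does not attain it. The frequencies $2\pi k\cdot\omega$ with $|k|\leqslant\Omega$ number $N\asymp\Omega^d$, and by (2.3) they give a loss of at least $cN^{-2/(3d)}$. The same inequality shows that controls with loss $N^{-1+o(1)}$ must contain frequencies as high as $N^{3/2-o(1)}$.

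*Example 2.1.* Take $U=[-1,1]$, $V=(-2,2)$ and

$$\dot x=-x+u,\qquad f_0=(x-\xi(\omega t))^2+1-u^2$$

where $\xi\in C^\infty(T^d)$ and $|\xi+\omega\cdot\nabla\xi|<1$. Then $J^\circ=0$, $x^\circ=\xi(\omega t)$, $v_{1,2}=\pm1$ and $\lambda_{1,2}=(1\pm(\xi+\omega\cdot\nabla\xi))/2$. The hypotheses of Corollary 2.1 hold for every $\Delta$ containing the numbers $2\pi\omega_a$, including $\Delta=R$.

The approximation of sliding regimes by rapid switching is classical [4, 5]. On a finite interval there are error estimates in terms of the time step (see, for example, [6]). The a.p. result in [1] gives no rate, and the later papers [7, 8] develop the necessary conditions for optimality. We know of no earlier estimates in terms of the number of harmonics.

Several of the tools are borrowed. An intermediate-value argument was used to bound the Wiener norm of characteristic functions in [9] (see also [10]). The exponent $2/3$ is familiar from singularly perturbed double-well problems [11]. Lemma 4.1 uses the standard substitution of the averaging method [3]. Lemma 4.2 adapts the idea of quantization with a sum of independent uniform dithers [12], and Lemma 4.3 is a hyperbolic-cross approximation [13] arranged to preserve the constraint $u\in U$.

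Below, $c$ and $C$ denote positive constants that depend only on the problem and the regime.

**3.** The lower bound rests on comparing a control with a suitably chosen translate of itself.

**Lemma 3.1.** Let $u$ have at most $N$ harmonics, and let $\|u_\tau-u\|_\infty\geqslant\alpha>0$ for some $\tau>0$. Then there is a $\tau'\in(0,\tau]$ such that

$$\|u_{\tau'}-u\|_\infty=\alpha,\qquad \|u_{\tau'}-u\|^2\geqslant\frac{\alpha^2}{2N}$$

*Proof.* The function $\tau'\mapsto\|u_{\tau'}-u\|_\infty$ is continuous and vanishes at zero, so it takes the value $\alpha$ in $(0,\tau]$. The difference $u_{\tau'}-u$ is a sum of at most $2N$ distinct exponentials with vector coefficients. By Cauchy's inequality and Parseval's equality, $\|u_{\tau'}-u\|_\infty\leqslant\sqrt{2N}\,\|u_{\tau'}-u\|$. ∎

For the rest of this section the regime is non-degenerate. The next lemma shows that a nearly optimal control must oscillate rapidly.

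**Lemma 3.2.** There are $\sigma_0,c_1,C_1>0$ with the following property. If an ordinary process with $u\in B(R)$ satisfies

$$J_0(x,u)-J^\circ\leqslant\kappa\sigma^2,\qquad 0<\sigma\leqslant\sigma_0 \tag{3.1}$$

then $\|u_\tau-u\|\geqslant c_1$ for some $\tau\in(0,C_1\sigma]$.

*Proof.* Put $y\doteq x-x^\circ$. By (c), $\|y\|\leqslant\sigma$ and $\|\rho\|\leqslant\sigma$. The function $g(t,v)\doteq f^\circ(t,v)-\dot x^\circ(t)$ belongs to $B(R\times U)$. Let $\varpi$ be its modulus of continuity in $t$. The a.p. function

$$\gamma(t)\doteq\min_i|g(t,v_i(\omega t))|$$

is not identically zero by (b), and hence $\|\gamma\|>0$.

Let $v_i(\omega t)$ be a point nearest to $u(t)$. For $0\leqslant\tau\leqslant h$ the Lipschitz condition gives

$$|\dot y(t+\tau)-g(t,v_i(\omega t))|\leqslant C\big(|y_\tau(t)|+|u_\tau(t)-u(t)|+\rho(t)\big)+\varpi(h)$$

Averaging over $\tau$, we obtain

$$\gamma\leqslant\frac{|y_h-y|}{h}+\frac Ch\int_0^h\big(|y_\tau|+|u_\tau-u|+\rho\big)\,d\tau+\varpi(h)$$

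By Minkowski's inequality,

$$\|\gamma\|\leqslant\frac{2\sigma}h+2C\sigma+\varpi(h)+C\max_{0\leqslant\tau\leqslant h}\|u_\tau-u\|$$

Take $h=8\sigma/\|\gamma\|$. If $\sigma_0$ is small, the first three terms on the right add up to at most $\|\gamma\|/2$, and the assertion follows. ∎

*Proof of Theorem 2.1.* By (b), $r\geqslant2$. By (a), there is an $\alpha>0$ such that $|v_i(\theta)-v_{i'}(\theta)|\geqslant2\alpha$ for all $\theta$ and $i\ne i'$. Let $\ell$ be a common Lipschitz constant of the functions $t\mapsto v_i(\omega t)$. Let $i(t)$ be the least index at which the minimum defining $\rho(t)$ is attained, and put

$$\Lambda(t,\tau)\doteq\rho(t)+\rho(t+\tau)+\ell\tau,\qquad \tau>0$$

The triangle inequality gives

$$\Lambda(t,\tau)\geqslant\begin{cases}|u_\tau(t)-u(t)|,& i(t+\tau)=i(t)\\ 2\alpha-|u_\tau(t)-u(t)|,& i(t+\tau)\ne i(t)\end{cases} \tag{3.2}$$

Consequently,

$$\|u_\tau-u\|_\infty\leqslant\alpha\quad\Longrightarrow\quad\|u_\tau-u\|\leqslant\|\Lambda(\cdot,\tau)\| \tag{3.3}$$

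Consider a process with control (2.1) that satisfies (3.1), and take $\tau$ from Lemma 3.2. With $C_2\doteq2+\ell C_1$ we have

$$\|\Lambda(\cdot,\tau')\|\leqslant C_2\sigma,\qquad 0<\tau'\leqslant\tau \tag{3.4}$$

Decrease $\sigma_0$ so that $C_2\sigma_0<c_1$. Then (3.3) and (3.4) force $\|u_\tau-u\|_\infty>\alpha$. Applying them again, to the shift $\tau'$ supplied by Lemma 3.1, we find that $\alpha^2/(2N)\leqslant C_2^2\sigma^2$. Therefore

$$E_N\geqslant\kappa\min\{\sigma_0^2,\ \alpha^2/(2C_2^2N)\}$$

which proves (2.2).

Now let $|\nu_j|\leqslant\Omega$. Since $U$ is bounded, Bernstein's inequality gives $\|\dot u\|_\infty\leqslant C\Omega$. We can thus write $\tau=p\tau'$, where $p\leqslant1+C\Omega\sigma$ is a positive integer and $\|u_{\tau'}-u\|_\infty\leqslant\alpha$.

If $i(t+\tau)\neq i(t)$, the index changes at one of the $p$ intermediate steps. By (3.2), $\Lambda(t+j\tau',\tau')\geqslant\alpha$ at that step. Hence, for all $t$,

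$$|u_\tau(t)-u(t)|^2\leqslant\Lambda^2(t,\tau)+\Big(\frac{\operatorname{diam}U}{\alpha}\Big)^2\sum_{j=0}^{p-1}\Lambda^2(t+j\tau',\tau')$$

Taking means gives $c_1^2\leqslant C\sigma^2(1+\Omega\sigma)$. After a further decrease of $\sigma_0$, this implies $\sigma^3\geqslant c/\Omega$, and (2.3) follows. ∎

**4.** We turn to the construction. In this section the regime is smooth and system (1.2) is exponentially dichotomous. Non-degeneracy is not required.

The controls will first be built as functions of $\theta\in T^d$ and of auxiliary phases $z\in T^{d'}$. For a trigonometric polynomial $P:T^d\times T^{d'}\to U$ and $g\in B(R\times U)$, put

$$[g](t)\doteq\int g(t,P(\omega t,z))\,dz-\langle\mu^\circ(t),g(t,u)\rangle$$

**Lemma 4.1.** There are $\eta,C>0$, independent of $d'$ and $P$, with the following property. If $P$ contains at most $N$ non-constant exponentials and $\|[f^\circ]\|_\infty+\|[f_x^\circ]\|_\infty<\eta$, then

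$$E_N\leqslant C\,M\{|[f^\circ]|+|[f_0^\circ]|\}$$

*Proof.* For $p=1,2,\dots$ put

$$u^{(p)}(t)\doteq P\big(\omega t,\,(p,p^2,\dots,p^{d'})\,\omega_1t\big),\qquad [g]_p\doteq g(t,u^{(p)}(t))-\langle\mu^\circ(t),g(t,u)\rangle$$

These controls take values in $U$ and have the form (2.1). The operator

$$(Sb)(t)\doteq\int_0^\infty \exp(-\tau)\,b(t-\tau)\,d\tau$$

preserves means, increases neither $\|b\|_\infty$ nor $M\{|b|\}$, and satisfies $(Sb)^{\textstyle\cdot}=b-Sb$. We claim that

$$\|S[g]_p-S[g]\|_\infty\to0,\qquad M\{[g]_p\}\to M\{[g]\}\qquad(p\to\infty) \tag{4.1}$$

Indeed, $g(t,P(\omega t,z))$ is a uniform limit of linear combinations of functions $\exp(\mathrm{i}\nu t)\,e(k\cdot z)$. After the substitution for $z$, the operator $S$ divides such a function by $1+\mathrm{i}(\nu+2\pi\omega_1\sum_l k_lp^l)$. For $k\neq0$ this divisor tends to infinity. This proves the first limit in (4.1), and the second follows from it.

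Take $p$ so large that $\beta\doteq S[f^\circ]_p$ and $Q\doteq S[f_x^\circ]_p$ have uniform norms less than $\eta$. Put $A_1\doteq f_x^\circ(t,u^{(p)}(t))=A+[f_x^\circ]_p$. For $x=x^\circ+y$ the equation of motion becomes

$$\dot y=A_1y+[f^\circ]_p+Y(t,y)$$

$$Y(t,y)\doteq f(t,x^\circ+y,u^{(p)})-f(t,x^\circ,u^{(p)})-A_1y$$

Here $Y(t,0)=0$. By the uniform continuity of $f_x$, the Lipschitz constant of $Y$ on a ball about $y=0$ tends to zero with the radius, uniformly in $t$, $P$ and $p$. The substitution $y=\beta+(I+Q)\xi$ gives $\dot\xi=A\xi+\Psi(t,\xi)$, where

$$\Psi\doteq(I+Q)^{-1}\big((A_1+I)(\beta+Q\xi)-QA\xi+Y(t,\beta+(I+Q)\xi)\big)$$

Because the Green's function decays exponentially, there is a $\Gamma$ such that $\|Gb\|_\infty\leqslant\Gamma\|b\|_\infty$ and $M\{|Gb|\}\leqslant\Gamma M\{|b|\}$. Choose first a small $\xi_0>0$ and then a small $\eta$. On the ball $|\xi|\leqslant\xi_0$ the function $\Psi$ then has Lipschitz constant at most $1/(2\Gamma)$, while

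$$|\Psi(t,0)|\leqslant C|\beta(t)|\leqslant\xi_0/(2\Gamma)$$

The same choice keeps $x^\circ+y$ in a compact subset of $V$.

The map $\xi\mapsto G\Psi(\cdot,\xi)$ is therefore a contraction of the ball $\|\xi\|_\infty\leqslant\xi_0$ in $B(R)$. Its fixed point defines an ordinary process $[x,u^{(p)}]$ and satisfies $M\{|\xi|\}\leqslant CM\{|\beta|\}+\frac12M\{|\xi|\}$. Thus $M\{|y|\}\leqslant CM\{|\beta|\}$, and

$$J_0(x,u^{(p)})-J^\circ\leqslant M\{[f_0^\circ]_p\}+CM\{|S[f^\circ]_p|\}$$

It remains to let $p\to\infty$ and use (4.1). ∎

Ordinary pulse-width modulation compares one auxiliary phase with the partial sums of the $\lambda_i(\theta)$. Its switching surfaces are in general curved, which is expensive in harmonics (compare Theorem 5.2 below). We shall use many phases and only flat switching surfaces.

Fix an integer $s\geqslant2$ and a positive odd integer $K$. Put

$$Z_K\doteq(K^{-1}Z/Z)^d\subset T^d,\qquad \Pi\doteq\{k\in Z^d:|k|<K/2\}$$

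For $w\in T^d$, let $\bar w$ be its representative in $[-\frac12,\frac12)^d$. The auxiliary phases are $z=(w_1,\dots,w_{s-1},\varphi)$, where $w_l\in T^d$ and $\varphi\in T$. Define

$$w_s\doteq K\theta-w_1-\dots-w_{s-1},\qquad q\doteq\theta-\frac1K\sum_{l=1}^s\bar w_l$$

Since $Kq=0$ in $T^d$, the point $q$ lies in $Z_K$. It is a randomized rounding of $\theta$, and

$$e(k\cdot q)=e(k\cdot\theta)\prod_{l=1}^se(-k\cdot\bar w_l/K) \tag{4.2}$$

Further, put

$$\Phi(y)\doteq\prod_{a=1}^d\frac{\sin\pi y_a}{\pi y_a},\qquad \lambda_i^*(\theta)\doteq\sum_{k\in\Pi}\frac{\hat\lambda_i(k)}{\Phi(k/K)^s}\,e(k\cdot\theta)$$

$$\tilde\lambda_i(\theta)\doteq\int\lambda_i^*(q)\,dw_1\dots dw_{s-1}$$

$$\epsilon(s,K)\doteq4^d\Big(\frac2K\Big)^s\sum_{i=1}^r\sum_{k\in Z^d}|k|^s\big(|\hat\lambda_i(k)|+|\hat v_i(k)|\big)$$

The functions $\lambda_i^*$ are real and their sum is 1.

**Lemma 4.2.** We have $\|\tilde\lambda_i-\lambda_i\|_\infty\leqslant\epsilon(s,K)$. For fixed $s$ and sufficiently large $K$, all the $\lambda_i^*$ are positive. If the $\lambda_i$ are analytic, positivity holds whenever $s/K$ is sufficiently small.

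*Proof.* The Fourier coefficient of $w\mapsto e(-k\cdot\bar w/K)$ at $k'\in Z^d$ is $\Phi(k'+k/K)$. The integral of the product in (4.2) is the $s$-fold convolution of this function, evaluated at $K\theta$. Hence

$$\tilde\lambda_i(\theta)=\sum_{k\in\Pi}\hat\lambda_i(k)\,e(k\cdot\theta)\sum_{k'\in Z^d}\Big(\frac{\Phi(k'+k/K)}{\Phi(k/K)}\Big)^se(Kk'\cdot\theta)$$

In the ratio, a coordinate with $k'_a=0$ contributes the factor 1. A coordinate with $k_a'\neq0$ contributes a factor of modulus

$$\frac{|k_a/K|}{|k_a'+k_a/K|}\leqslant\frac{2|k|/K}{2|k'_a|-1}$$

Put $X\doteq(2|k|/K)^s$. For $k\in\Pi$ we have $X\leqslant1$, so the terms with $k'\ne0$ in the inner sum total at most $(1+3X)^d-1\leqslant4^dX$ in modulus. For the omitted indices $k\notin\Pi$ we have $X\geqslant1$. This proves the first assertion.

Next, $1\leqslant\Phi(k/K)^{-1}\leqslant\exp(C|k|/K)$ on $\Pi$. Therefore

$$\|\lambda_i^*-\lambda_i\|_\infty\leqslant\sum_{k\in\Pi}|\hat\lambda_i(k)|\big(\exp(Cs|k|/K)-1\big)+\sum_{k\notin\Pi}|\hat\lambda_i(k)|$$

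By dominated convergence, the right-hand side tends to zero as $K\to\infty$ with $s$ fixed. If the coefficients decay exponentially, it also tends to zero as $s/K\to0$. Since $\min\lambda_i>0$, the remaining assertions follow. ∎

Suppose the $\lambda_i^*$ are positive. For each $q\in Z_K$, divide $(0,1)$ into consecutive open intervals $I_i(q)$ of lengths $\lambda_i^*(q)$. Define the switching signal

$$F(\theta,z)\doteq v_i(\theta)\quad\text{for }\varphi\in I_i(q)$$

For each $\theta$ it is defined for almost all $z$, and

$$\int g(t,F(\theta,z))\,dz=\sum_i\tilde\lambda_i(\theta)\,g(t,v_i(\theta)) \tag{4.3}$$

**Lemma 4.3.** Put $D\doteq sd+1$. Let $L$ be an integer exceeding a certain absolute constant, let the $\lambda_i^*$ be positive, and suppose that

$$\epsilon(s,K)\leqslant2^{-L},\qquad W\doteq K^{2d}(3L^4)^D\leqslant2^L \tag{4.4}$$

Then there is a trigonometric polynomial $P(\theta,z)$, with values in $U$ and at most $rW2^L$ non-constant exponentials, such that $\Xi(\theta)\doteq\int|P-F|\,dz$ satisfies

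$$\int\Xi\,d\theta\leqslant C(8L)^D2^{-L},\qquad \|\Xi\|_\infty\leqslant CD\,2^{-L/D} \tag{4.5}$$

*Proof.* We first remove a thin neighbourhood of the switching surfaces. Fix a non-decreasing function $\zeta$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$, with $|\zeta^{(p)}|\leqslant C^p(p!)^2$ for all $p$. Such a function is obtained in the usual way from $\exp(-1/y)$. For an interval $I=(y',y'')$ of length at most 1, put

$$\zeta_{I,j}(y)\doteq\zeta(2^j(y-y'))\,\zeta(2^j(y''-y)),\qquad \psi_{I,j}\doteq\zeta_{I,j}-\zeta_{I,j-1}\quad(j\geqslant1)$$

We regard these as functions on $T$. Since $\zeta_{I,0}=0$, the functions $\psi_{I,j}\geqslant0$ sum to the characteristic function of $I$. Each is supported within $2^{2-j}$ of the ends of $I$, so

$$\int\psi_{I,j}\leqslant8\cdot2^{-j} \tag{4.6}$$

For $I=(-\frac12,\frac12)$ we write simply $\psi_j$.

Let $\mathbf j$ be a collection of $D$ positive integers $j_0$, $j_{la}$ $(1\leqslant l\leqslant s,\ 1\leqslant a\leqslant d)$, and let $|\mathbf j|$ be their sum. Denoting the coordinates of $w_l$ by $w_{la}$, put

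$$\chi_{i,\mathbf j}\doteq\psi_{I_i(q),j_0}(\varphi)\prod_{l,a}\psi_{j_{la}}(w_{la}),\qquad \chi_i\doteq\sum_{|\mathbf j|\leqslant L}\chi_{i,\mathbf j},\qquad\chi\doteq\sum_i\chi_i$$

Then $0\leqslant\chi\leqslant1$, and $\chi_i$ vanishes unless $\varphi\in I_i(q)$. For each $\theta$, the sum of all the $\chi_{i,\mathbf j}$ equals 1 for almost all $z$.

When $(\theta,z)$ is uniformly distributed, so is $(w_1,\dots,w_s)$. Integrating first over $\varphi$ and using (4.6), we obtain

$$\iint(1-\chi)\,dz\,d\theta\leqslant r8^D\sum_{|\mathbf j|>L}2^{-|\mathbf j|}=r8^D2^{-L}\sum_{p<D}\binom Lp\leqslant r(8L)^D2^{-L} \tag{4.7}$$

The equality holds because $\sum_{|\mathbf j|>L}2^{-|\mathbf j|}$ is the probability of fewer than $D$ heads in $L$ tosses of a coin.

For fixed $\theta$, each individual $w_{la}$ is still uniformly distributed, because $s\geqslant2$. If $|\mathbf j|>L$, some entry of $\mathbf j$ exceeds $L/D$. Hence (4.6) also gives

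$$\int(1-\chi)\,dz\leqslant16(D+r)\,2^{-L/D}\quad\text{for every }\theta \tag{4.8}$$

We next approximate $\chi_i$ by a sparse polynomial. Fourier expansion on the finite group $Z_K$, together with (4.2), gives

$$\chi_{i,\mathbf j}=\sum_{k\in\Pi}e(k\cdot\theta)\,h_{i,k,j_0}(\varphi)\prod_{l,a}\Big(\psi_{j_{la}}(w_{la})\,e(-k_a\bar w_{la}/K)\Big) \tag{4.9}$$

$$h_{i,k,j_0}\doteq K^{-d}\sum_{q'\in Z_K}e(-k\cdot q')\,\psi_{I_i(q'),j_0}$$

Apart from $e(k\cdot\theta)$, each term in (4.9) is a product of $D$ functions of one variable. They are smooth on $T$, since $\psi_j$ vanishes near the discontinuity of $\bar w$.

Let $h$ be one of these factors and $j$ the corresponding entry of $\mathbf j$. Then $|h|\leqslant1$, and Leibniz's rule gives $|h^{(p)}|\leqslant C(C2^j)^p(p!)^2$ with absolute constants. Integrating by parts $p$ times, with $p$ the integer part of a small multiple of $(|k'|/2^j)^{1/2}$, we find that

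$$|\hat h(k')|\leqslant C\exp\big(-c(|k'|/2^j)^{1/2}\big)$$

Thus the Fourier sum of $h$ of degree $2^jL^3$ differs from $h$ by at most $C2^j\exp(-cL^{3/2})$. Since $j\leqslant L$, this is at most $2^{-4L}$ for large $L$.

Replace every factor in (4.9) by this Fourier sum. Each product changes by at most $2D\,2^{-4L}$ and becomes a sum of at most $2^L(3L^3)^D$ exponentials. These are exponentials in $(\theta,z)$, because $w_s$ is an integer combination of $\theta,w_1,\dots,w_{s-1}$. There are at most $K^dL^D$ pairs $(k,\mathbf j)$, and the terms with indices $k$ and $-k$ are complex conjugates. In view of (4.4), we obtain real polynomials $\tilde\chi_i$ with at most $K^d(3L^4)^D2^L$ terms such that $\|\tilde\chi_i-\chi_i\|_\infty\leqslant2^{-L}$.

It remains to satisfy the constraint. After a translation and passage to the affine hull of $U$, we may assume that $0$ is an interior point of $U$. Then $F_1\doteq\sum_i\chi_iv_i$ takes values in $U$. Moreover, $F_1=\chi F$ wherever $F$ is defined.

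Let $\tilde v_i$ be the Fourier sum of $v_i$ over $\Pi$. Then $\|\tilde v_i-v_i\|_\infty\leqslant\epsilon(s,K)\leqslant2^{-L}$. The polynomial $F_2\doteq\sum_i\tilde\chi_i\tilde v_i$ has at most $rW2^L$ terms and lies within $C2^{-L}$ of $F_1$. By convexity, its values belong to $(1+C'2^{-L})U$ for a suitable constant $C'$. Hence $P\doteq F_2/(1+C'2^{-L})$ takes values in $U$, and

$$|P-F|\leqslant C(2^{-L}+1-\chi)$$

Now (4.5) follows from (4.7) and (4.8). ∎

**5.** We can now prove Theorem 2.2. Take $P$ from Lemma 4.3. By (4.3), Lemma 4.2 and the Lipschitz condition,

$$|[f^\circ](t)|+|[f_0^\circ](t)|\leqslant C\big(\Xi(\omega t)+2^{-L}\big)$$

The function $\Xi$ is continuous by dominated convergence. The $\omega_a$ are rationally independent, so $M\{\Xi(\omega t)\}=\int\Xi\,d\theta$.

Suppose that $L\to\infty$ and that $s,K$ are chosen so that Lemma 4.3 applies and $D2^{-L/D}\to0$. Then $\|\Xi\|_\infty\to0$ and $\|[f^\circ]\|_\infty\to0$. Also $\|[f_x^\circ]\|_\infty\to0$, since $f_x^\circ$ is bounded and uniformly continuous. For large $L$, Lemma 4.1 therefore gives

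$$E_N\leqslant C(8L)^D2^{-L}\qquad\text{whenever }N\geqslant rW2^L \tag{5.1}$$

*Assertion 1.* Fix $s>2d$. By smoothness, $\epsilon(s,K)\leqslant(C_s/K)^s$ for some $C_s\geqslant1$. Let $K$ be the least odd integer not less than $C_s2^{L/s}$. Then $W=2^{L(2d/s+o(1))}$, and all the requirements above hold for large $L$. Taking the largest $L$ permitted in (5.1), we obtain

$$E_N\leqslant N^{-s/(s+2d)+o(1)}$$

Since $s$ is arbitrarily large, the assertion follows.

*Assertion 2.* The Fourier coefficients now decay exponentially, so $\epsilon(s,K)\leqslant(Cs/K)^s$ for all $s\geqslant2$. Take $s=\lceil(L/\ln L)^{1/2}\rceil$, and let $K$ be the least odd integer not less than $Cs2^{L/s}$. Then $s/K\to0$ and $D2^{-L/D}\to0$. Both $W$ and $(8L)^D$ are at most $\exp(C\sqrt{L\ln L})$. Thus (5.1) applies, and the largest permitted $L$ gives the stated bound.

*Assertion 3.* One auxiliary phase suffices. Divide $T$ into intervals $I_i$ of lengths $\lambda_i$, and put $F=v_i(\theta)$ for $\varphi\in I_i$. Let $P$ be the convolution of $F$ in $\varphi$ with a Jackson kernel of degree at most $p$. This kernel is non-negative, has integral 1 and has first absolute moment $O(1/p)$ [14]. Hence $P$ takes values in $U$, has $O(p)$ terms, and satisfies $\int|P-F|\,d\varphi\leqslant C/p$ for every $\theta$. Lemma 4.1 gives $E_N\leqslant C/N$.

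This completes the proof of Theorem 2.2. Corollary 2.1 follows from it and (2.2). ∎

*Remark 5.1.* For a non-degenerate regime satisfying the hypotheses of assertion 3, the order of $E_N$ is exactly $1/N$. In the general case we have not determined whether the factor $N^{o(1)}$ can be removed.

We finish with two examples. In the first, the lower and upper bounds are explicit and differ by a factor of less than $1.63$ for every $N$.

**Theorem 5.1.** Let $\mathrm{Mod}(\Delta)\neq\{0\}$, $U=[-2,2]$, $V=(-3,3)$ and

$$\dot x=-x+u,\qquad f_0=x^2+(|u|-1)^2$$

Then $J^\circ=0$ and

$$\frac1{8N}\leqslant E_N\leqslant\frac2{\pi^2N},\qquad N=1,2,\dots$$

*Proof.* The value zero is attained at $x^\circ=0$, $\mu^\circ=(\delta_{-1}+\delta_1)/2$. Let $u$ have at most $N$ harmonics.

Suppose first that $\|u_\tau-u\|_\infty\geqslant1$ for some $\tau>0$. Lemma 3.1 and (3.3), with $\alpha=1$ and $\ell=0$, give $1/(2N)\leqslant4\|\rho\|^2\leqslant4J_0$.

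Otherwise, the values of $u$ lie in an interval of length 1, so $\|u\|^2-M\{u\}^2\leqslant\frac14$. Since $M\{x\}=M\{u\}$,

$$J_0\geqslant\|u\|^2-\tfrac14+(\|u\|-1)^2\geqslant\tfrac14$$

The lower bound holds in both cases.

For the upper bound, take $\nu\in\mathrm{Mod}(\Delta)$, $\nu>0$, and

$$u(t)=\frac4\pi\sum_{j=1}^N\frac{\sin(2j-1)\nu t}{2j-1}$$

This is a Fourier sum of $\operatorname{sign}\sin\nu t$. Its modulus is greatest at the first Gibbs maximum $\nu t=\pi/(2N)$, where it is at most 2 because $\sin y\leqslant y$. Further, $\|x\|\leqslant1/\nu$ and

$$M\{(|u|-1)^2\}\leqslant\|u-\operatorname{sign}\sin\nu t\|^2=\frac8{\pi^2}\sum_{j>N}\frac1{(2j-1)^2}\leqslant\frac2{\pi^2N}$$

It remains to let $\nu\to\infty$. ∎

The second example shows that smoothness of the regime in Theorem 2.2 cannot be replaced by smoothness of the data. For $d\geqslant3$ its optimal control, although ordinary, is harder to approximate than any regime covered by that theorem.

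**Theorem 5.2.** Let $\omega$ be as in Definition 2.1. Let $g\in C^\infty(T^d)$ be negative inside a Euclidean ball of radius $\frac14$ and positive outside it, with non-zero gradient on its boundary. For the problem

$$\dot x=-x,\qquad f_0=g(\omega t)u,\qquad U=[-1,1],\quad V=(-1,1)$$

we have $cN^{-2/d}\leqslant E_N\leqslant CN^{-2/d}$.

*Proof.* Put $v\doteq-\operatorname{sign}g$. A line meets a sphere in at most two points, so $\theta\mapsto v(\theta+\omega\,\cdot)$ is continuous into $L_1(0,1)$. Hence $u^\circ(t)\doteq v(\omega t)$ is an admissible Stepanov a.p. control, and it is clearly optimal.

The loss of a control $u$ is $\epsilon=M\{|g(\omega t)|\,|u-u^\circ|\}$. The set $\{|g|<h\}$ has measure at most $Ch$. Thus $\|u-u^\circ\|^2\leqslant Ch+2\epsilon/h$ for all $h>0$, and so

$$\|u-u^\circ\|^2\leqslant C\sqrt\epsilon \tag{5.2}$$

The classical estimate for the Fourier transform of a ball gives $|\hat v(k)|^2\leqslant C|k|^{-d-1}$. For a small vector $y$,

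$$c|y|\leqslant\int|v(\theta+y)-v(\theta)|^2\,d\theta\leqslant C|y|^2p+4\sum_{|k|>p}|\hat v(k)|^2$$

Taking $|y|$ to be a small multiple of $1/p$, we see that the last sum is at least $c/p$.

A control (2.1) contains at most $2N$ of the non-zero exponents $2\pi k\cdot\omega$. By Bessel's inequality,

$$\|u-u^\circ\|^2\geqslant c/p-CNp^{-d-1}$$

Choose $p$ to be a large multiple of $N^{1/d}$. Together with (5.2), this gives $\epsilon\geqslant cN^{-2/d}$.

Conversely, let $\mathcal K$ be the product of $d$ Jackson kernels of degree at most $p$. It is non-negative and even, with second moment $O(p^{-2})$. The control $(v*\mathcal K)(\omega t)$ takes values in $U$ and has $O(p^d)$ harmonics. Its loss is $\int(g*\mathcal K-g)\,v\,d\theta=O(p^{-2})$, which proves the upper bound. ∎
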